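\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\vol}{vol}
\newcommand{\one}{\mathbf{1}}
\newcommand{\est}{\hat\tau}
\newcommand{\pb}{\bar\pi}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}

\title{\textbf{On the limiting behavior of\\ matching without replacement}}
\author{Claude}
\date{Autonomous unpublished manuscript}

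\begin{document}
\maketitle

\begin{abstract}
\noindent
S\"avje (2022) found the limit of the expectation of the estimator produced by optimal propensity score matching without replacement. This paper gives the almost sure limit and the root-$n$ limit distribution of the estimator. The results hold for every distribution of the propensity score under which the treated are a minority, and for greedy as well as optimal matching. The limit distribution is normal if and only if the outcome regression has no jump at the rank where the controls run out. Almost sure convergence is also proved for optimal matching on continuously distributed scores of any dimension, with no assumptions on smoothness or on the tails of the score.
\end{abstract}

\section{Introduction}

A matched study estimates a treatment effect by pairing each treated unit with a control that resembles it and averaging the outcome differences within the pairs. When the pairs are formed without replacement, a control can be used only once, and the controls are exhausted wherever the propensity score exceeds one-half. S\"avje (2022) showed that this shortage persists in large samples. His Proposition~1 gives the limit of the expectation of the estimator under optimal matching on the true propensity score. It assumes overlap, a Lipschitz outcome regression, and a boundary condition on the distribution of the score. It does not say whether the estimator itself converges, at what rate, or with what distribution.

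This paper answers these questions. Theorem~\ref{thm:slln} shows that the estimator converges almost surely and in mean, with none of the three assumptions just listed. Theorem~\ref{thm:law}, the main result, gives the limit distribution at the root-$n$ scale, under assumptions that are still weaker than S\"avje's. The limit is a normal variable plus a multiple of the absolute value of a second, correlated normal variable. The multiple is explicit, and it vanishes exactly when the limit is normal. Both theorems apply to optimal matching and to greedy matching in any order.

Theorem~\ref{thm:general} concerns other scores. S\"avje stated a bias formula for general scores and metrics, supported by a sketch that leaves out the passage from the sample to the population. I prove the formula, as an almost sure limit, for a class of spaces that includes $\mathbb{R}^k$ with any norm. An example shows that it does not hold for all metrics.

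The earlier limit distributions that I know of are derived in settings without a shortage. Abadie and Imbens (2012) and Abadie and Spiess (2022) require negligible matching discrepancies, which they obtain from a control pool that grows faster than the treated group. Guo and Rothenh\"ausler (2023) study randomization tests after optimal matching when the propensity score is below one-half. Jin (2026) proves asymptotic normality for optimal quadratic matching on up to three covariates when the propensity score is smooth and bounded above by a constant smaller than one-half. Theorem~\ref{thm:law} is restricted to a scalar score, but it allows a positive fraction of the matches to remain poor.

The technical idea is to study the controls that are left over instead of the pairs. Order the sample by propensity score, and record the running difference between the numbers of controls and treated units. The number of unmatched controls above any point lies between the past maximum and the future minimum of this walk, both truncated at zero. The walk has a convex mean, and this makes the two bounds agree to within $o_p(n^{1/2})$ units. The argument is a quantitative form of S\"avje's observation that an unmatched control splits the matching problem in two, and the same walk underlies the assignment algorithm of Karp and Li (1975).

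\section{Illustration}\label{sec:illustration}

Take a population with two categories of equal size and no treatment effect. Units in the low category have propensity score $1/4$ and outcome zero. Units in the high category have propensity score $p\in[1/2,3/4)$ and outcome one. Let $D$ be the number of treated units minus the number of controls in the high category of the sample. With probability tending to one, an optimal matching has exactly $\max(D,0)$ pairs that mix the categories, and the estimate is $\max(D,0)$ divided by the number of treated units.

If $p>1/2$, then $D$ is eventually positive, and the estimator is asymptotically normal around the wrong value. If $p=1/2$, the estimator is consistent, but the high category runs out of controls in about half of all samples. The estimator times $n^{1/2}$ then converges to $(8/3)\max(Z,0)$, where $Z$ is normal with mean zero and variance $1/2$. Its bias is of the same order as its standard error. The results below show that these two mechanisms also account for the general case.

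\section{Preliminaries}

\subsection{Notation and conditions}

Units $i=1,2,\dotsc$ are drawn independently from a population with covariate $X$, binary treatment $W$, potential outcomes $Y(0)$ and $Y(1)$, and observed outcome $Y=Y(W)$. The sample consists of the first $n$ units. Write
\[
\Pi=\pr(W=1\mid X),\qquad \pb=\pr(W=1),\qquad \tau=\E\{Y(1)-Y(0)\mid W=1\}.
\]

\begin{condition}\label{cond:basic}
The outcome $Y(0)$ is independent of $W$ given $X$, the treated fraction satisfies $0<\pb<1/2$, and $Y$ and $Y(0)$ are integrable.
\end{condition}

The independence then also holds given $\Pi$ (Rosenbaum and Rubin, 1983). Let $\mu(p)$ be the mean of $Y(0)$ given $\Pi=p$, and let $\sigma^2(p)$ be the corresponding variance when it exists.

Let $\cT$ and $\cC$ be the treated and control units in the sample, with sizes $N_1$ and $N_0$. A matching is an injection $m\colon\cT\to\cC$, and $\cM=m(\cT)$ is the set of matched controls. The estimator is
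\[
\est=\frac{1}{N_1}\sum_{i\in\cT}\bigl(Y_i-Y_{m(i)}\bigr).
\]
Set $\est=0$ and $\cM=\emptyset$ unless $1\le N_1\le N_0$. A matching is \emph{based on} a score $S$ if it is a measurable function of $(S_i,W_i)_{i\le n}$ and possibly of an independent random seed. In particular, ties are not broken using other covariates, a convention that S\"avje's proofs also use.

\subsection{Matchings without skips}

Only one property of the matching algorithm will be needed.

\begin{definition}\label{def:skip}
A matching has a \emph{skip} if there are a treated unit $i$ and an unmatched control $j$ such that $\Pi_{m(i)}<\Pi_j\le\Pi_i$ or $\Pi_i\le\Pi_j<\Pi_{m(i)}$.
\end{definition}

An optimal matching in the sense of Rosenbaum (1989) has no skips, because giving $j$ to $i$ would lower the total distance. A greedy matching (Rubin, 1973) has none either, whatever the order of the treated units, because $j$ was available when $i$ chose its nearest control. The same is true if distances are squared or are measured on the logit scale.

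\subsection{The saturated group}

To handle atoms in the distribution of the score, I work with ranks. Give each unit an independent uniform variable $V$, and define
\[
U=\bigl\{\pr(\Pi>p)+V\pr(\Pi=p)\bigr\}\big|_{p=\Pi}.
\]
Then $U$ is uniform on $(0,1)$, and $\Pi=Q(U)$ almost surely for a nonincreasing function $Q$. Small ranks correspond to high scores. The surplus of controls in the top fraction $q$ of the population is
\[
\phi(q)=\E\{(1-2W)\one[U\le q]\}=\int_0^q\{1-2Q(u)\}\,du.
\]
This function is convex, with $\phi(0)=0$ and $\phi(1)=1-2\pb>0$. Let $q^*\in[0,1)$ be its largest zero, and call $A=\{U\le q^*\}$ the \emph{saturated group}. It is the largest top fraction of the population in which half of the units are treated. We have $q^*=0$ if and only if $\Pi<1/2$ almost surely. Define
\begin{align}
\theta&=\tau+\frac{1}{\pb}\E\{(2W-1)Y(0)\one_A\}\label{eq:theta}\\
&=\tau+\frac{q^*}{2\pb}\bigl[\E\{Y(0)\mid W=1,A\}-\E\{Y(0)\mid W=0,A\}\bigr],\notag
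\end{align}
where the last term is read as zero if $q^*=0$.

\section{Limits of the matching estimator}

Call $q\in[0,1]$ a \emph{cut} if it equals $\pr(\Pi>p)$ or $\pr(\Pi\ge p)$ for some $p$, and let $\cQ$ be the set of cuts. The other points of $[0,1]$ make up the open intervals of ranks that belong to atoms of $\Pi$. Write $x^+=\max(x,0)$, and let
\[
\phi_n(q)=\frac1n\sum_{i=1}^n(1-2W_i)\one[U_i\le q],\qquad
L_n(q)=\frac1n\sum_{j\in\cC\setminus\cM}\one[U_j\le q].
\]
The first function is the walk described in the introduction, and the second counts unmatched controls. The proofs of all results are in the supplement.

\begin{lemma}\label{lem:sandwich}
Suppose that the matching has no skips, and let $q$ be a cut. Almost surely on the event $N_1\le N_0$,
\[
\inf_{q\le r\le1}\phi_n(r)^+\;\le\;L_n(q)\;\le\;\sup_{r\in\cQ,\ r\le q}\phi_n(r)^+ .
\]
\end{lemma}

Since $\phi^+$ is nondecreasing, the lemma implies
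\begin{equation}\label{eq:contraction}
|L_n(q)-\phi(q)^+|\le\sup_r|\phi_n(r)-\phi(r)|.
\end{equation}
This determines the limiting distribution of the scores of the matched controls. No control is used twice, so the outcome regression can then be approximated in mean, and it need not be continuous.

\begin{theorem}\label{thm:slln}
Given Condition~\ref{cond:basic}, if the matching is based on $\Pi$ and has no skips, then $\est\to\theta$ almost surely and $\E|\est-\theta|\to0$.
\end{theorem}

S\"avje's proposition is a special case. His boundary condition is that the set of $p$ with $\pr(W=1\mid\Pi\ge p)\ge1/2$ is empty or has a smallest element $p^*$. This is the set of $p$ with $0<\pr(\Pi\ge p)\le q^*$. It is empty only if $q^*=0$. If $p^*$ exists, left-continuity gives $\pr(\Pi\ge p^*)=q^*$, so $A=\{\Pi\ge p^*\}$ almost surely and \eqref{eq:theta} is his formula. The boundary condition fails for every score with finite support and $\pr(\Pi\ge1/2)>0$, and Theorem~\ref{thm:slln} covers these populations as well.

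For the limit distribution, I restrict the variation of the outcome regression.

\begin{condition}\label{cond:variation}
The outcomes $Y$ and $Y(0)$ are square integrable. The function $u\mapsto\mu\{Q(u)\}$ agrees almost everywhere with a right-continuous function $G$ of locally bounded variation on $(0,1)$ such that
\[
\int_{(0,1)}\{u(1-u)\}^{1/2}\,|dG|(u)<\infty.
\]
\end{condition}

S\"avje's assumptions imply the condition: overlap and $\E(Y^2)<\infty$ give the moments, and $G$ has bounded variation if $\mu$ is Lipschitz on the support of $\Pi$. The integral is also finite if $\mu$ is a difference of two monotone functions that have moments of some order greater than two. This includes the model with normal covariates, logistic assignment and linear outcomes, in which $\Pi$ is not bounded away from one and $\mu$ is generally unbounded.

If $q^*>0$, define the jump of the regression at the edge of the saturated group, and its midpoint, by
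\[
\Delta=G(q^*-)-G(q^*),\qquad c=\{G(q^*-)+G(q^*)\}/2.
\]
If $q^*=0$, set $\Delta=c=0$.

\begin{theorem}\label{thm:law}
Given Conditions~\ref{cond:basic} and~\ref{cond:variation}, if the matching is based on $\Pi$ and has no skips, then
\[
n^{1/2}(\est-\theta)\;\longrightarrow\;\frac{1}{\pb}\Bigl(Z_1+\frac{\Delta}{2}|Z_2|\Bigr)
\]
in distribution, with convergence of the first two moments. Here $(Z_1,Z_2)$ is bivariate normal with mean zero and
\begin{gather*}
\var(Z_1)=\E\bigl\{(Y-c-\theta W)^2\one_A\bigr\}
+\E\bigl(W\bigl[\{Y-\mu(\Pi)-\theta\}^2+\sigma^2(\Pi)\bigr](1-\one_A)\bigr),\\
\var(Z_2)=q^*,\qquad \cov(Z_1,Z_2)=\E\{(Y-c-\theta W)\one_A\}.
\end{gather*}
The limit is normal, possibly with zero variance, if and only if $\Delta=0$.
\end{theorem}

The theorem supplies the next term in S\"avje's formula. With $\kappa\approx0.798$ denoting the mean absolute value of a standard normal variable,
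\[
\E(\est)=\theta+\frac{\kappa\Delta}{2\pb}\Bigl(\frac{q^*}{n}\Bigr)^{1/2}+o(n^{-1/2}),
\qquad
n\var(\est)\to\frac{\var(Z_1)+(1-\kappa^2)\Delta^2q^*/4}{\pb^2}.
\]

The variable $Z_2$ represents the chance excess of treated units in the saturated group. A positive excess is met with controls just outside the group, and a negative excess leaves controls just inside it unused. If these two kinds of controls have the same mean outcome, the excess enters the estimator linearly. Otherwise it enters with a kink, which leads to a nonnormal limit as in other directionally differentiable problems (Fang and Santos, 2019).

When $\mu$ is continuous on the support of $\Pi$, a kink requires a gap in the support exactly at rank $q^*$. It is therefore a boundary case, but it can occur under all of S\"avje's assumptions. An example is the population of Section~\ref{sec:illustration} with $p=1/2$, if the scores in the low category are spread uniformly over $[1/5,3/10]$.

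If $\Pi<1/2$ almost surely, then $\theta=\tau$ and $\Delta=0$. The estimator is then asymptotically normal around the treatment effect, even if the scores accumulate at one-half and have no density.

The variance formula can be compared with the simulation in the supplement of S\"avje (2022). The treatment probability there is an increasing linear function of the matching score, so Theorem~\ref{thm:law} applies with that score as $X$. For his three designs, $a=1/3$, $4/9$ and $1$, the limiting standard deviations are $2.77$, $2.77$ and $3.32$. The standard errors he reports for $n=10^4$, multiplied by $n^{1/2}$, are $2.74$, $2.77$ and $3.30$.

\section{Other scores and metrics}

Let $S$ be a score in a metric space $(\cS,d)$, and let $h$ be continuous and strictly increasing on $[0,\infty)$ with $h(0)=0$. A matching is now called optimal if it minimizes $\sum_{i\in\cT}h\{d(S_i,S_{m(i)})\}$.

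\begin{condition}\label{cond:space}
The space $(\cS,d)$ is complete, separable and geodesic, and has more than one point. The distribution of $S$ is absolutely continuous with respect to a Borel measure $\vol$ such that $0<\vol B(s,2r)\le C_0\vol B(s,r)<\infty$ for all open balls $B(s,r)$ and some constant $C_0$.
\end{condition}

The leading case is a score with a density on $\mathbb{R}^k$, matched on a fixed norm or its square.

Define $P_w(B)=\pr(W=w,S\in B)$ and $\cS_+=\{s:\pr(W=1\mid S=s)\ge1/2\}$. Following S\"avje, let $\mathcal{A}$ consist of the Borel sets $B\supseteq\cS_+$ with $P_1(B)=P_0(B)$. For such a set, let $\mathcal{W}(B)$ be the least integral of $h\circ d$ over couplings of the restrictions $P_1|_B$ and $P_0|_B$.

\begin{theorem}\label{thm:general}
Assume Condition~\ref{cond:basic} with $S$ in place of $X$, and Condition~\ref{cond:space}. There is a set $\cS^*\in\mathcal{A}$, depending only on $P_0$, $P_1$, $d$ and $h$, such that every optimal matching based on $S$ satisfies
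\[
\est\to\tau+\frac{1}{\pb}\E\{(2W-1)Y(0)\one[S\in\cS^*]\}
\]
almost surely and in mean. If $\E[h\{2d(S,s_0)\}]<\infty$ for some $s_0$, then $\mathcal{W}$ attains its minimum on $\mathcal{A}$, and any minimizer can be used as $\cS^*$.
\end{theorem}

For $h(t)=t$, this is the formula in Proposition~S1 of S\"avje (2022). His overlap and Lipschitz assumptions are not needed, and the existence of a minimizer, which he assumes, is part of the conclusion.

The population problem is one of optimal partial transport (Caffarelli and McCann, 2010; Figalli, 2010). Its solution uses all controls in one region and exact matches elsewhere. This structure and the resulting uniqueness are known for the quadratic cost (De Philippis et al., 2016), and Igbida and Nguyen (2018) study uniqueness for Finsler distances. The supplement derives both for all the present costs and spaces, and then passes to samples without a moment condition on the score.

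Some restriction on the metric is necessary. Give the real line the metric $\min(|s-s'|,1)$, take $h(t)=t$, and let $S$ be uniform on $[0,1]\cup[3,4]\cup[6,7]$. On the three intervals, let the treatment probabilities be $3/4$, $1/4$ and $1/4$, and let $Y(0)=Y(1)$ equal $0$, $0$ and $1$. The optimal cost is $n/6+o(n)$, which is also the excess of treated units in the first interval. Hence all but $o(n)$ of the treated units in the other intervals are matched within their own interval, leaving $n/6+o(n)$ controls in each. The excess can be sent to either interval at the same cost, which gives the limits $0$ and $-2/5$. If the choice alternates with $n$, then $\E(\est)$ has no limit, although the conditions listed for S\"avje's Proposition~S1 hold.

The last result shows that the estimator concentrates at the root-$n$ rate in every dimension.

\begin{proposition}\label{prop:variance}
In the setting of Theorem~\ref{thm:general}, if $\E(Y^2\mid S,W)\le b^2$ almost surely, then $\limsup_n n\var(\est)\le130\,b^2/\pb^2$.
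\end{proposition}

\section{Discussion}

Matching without replacement is a precise estimator of $\theta$. When $\theta\neq\tau$, any interval that is centered at the estimate and shrinks with the sample will cover the treatment effect with probability tending to zero. For the propensity score, replacing greedy matching with optimal matching does not help, since the two have the same limit and the same limit distribution. Consistency is also not enough to justify normal intervals. A stratum with propensity score exactly one-half can leave the estimator consistent while giving it a bias comparable to its standard error.

Two questions are not addressed. The score is taken as known throughout, and estimating it may change the limit distribution. For multivariate scores, the paper gives the limit and bounds the variance, but it gives neither the rate at which the expectation converges nor a limit distribution.

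\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Abadie, A. and Imbens, G. W. (2012). A martingale representation for matching estimators. \emph{Journal of the American Statistical Association}, 107, 833--843.

Abadie, A. and Spiess, J. (2022). Robust post-matching inference. \emph{Journal of the American Statistical Association}, 117, 983--995.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Caffarelli, L. A. and McCann, R. J. (2010). Free boundaries in optimal transport and Monge--Amp\`ere obstacle problems. \emph{Annals of Mathematics}, 171, 673--730.

De Philippis, G., M\'esz\'aros, A. R., Santambrogio, F. and Velichkov, B. (2016). BV estimates in optimal transportation and applications. \emph{Archive for Rational Mechanics and Analysis}, 219, 829--860.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. \emph{Review of Economic Studies}, 86, 377--412.

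Figalli, A. (2010). The optimal partial transport problem. \emph{Archive for Rational Mechanics and Analysis}, 195, 533--560.

Guo, K. and Rothenh\"ausler, D. (2023). On the statistical role of inexact matching in observational studies. \emph{Biometrika}, 110, 631--644.

Heinonen, J. (2001). \emph{Lectures on Analysis on Metric Spaces}. Springer.

Igbida, N. and Nguyen, V. T. (2018). Optimal partial mass transportation and obstacle Monge--Kantorovich equation. \emph{Journal of Differential Equations}, 264, 6380--6417.

Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

Karp, R. M. and Li, S.-Y. R. (1975). Two special cases of the assignment problem. \emph{Discrete Mathematics}, 13, 129--142.

Rosenbaum, P. R. (1989). Optimal matching for observational studies. \emph{Journal of the American Statistical Association}, 84, 1024--1032.

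Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. \emph{Biometrika}, 70, 41--55.

Rubin, D. B. (1973). Matching to remove bias in observational studies. \emph{Biometrics}, 29, 159--183.

S\"avje, F. (2022). On the inconsistency of matching without replacement. \emph{Biometrika}, 109, 551--558. arXiv:1907.07288.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

\endgroup

\clearpage
\setcounter{section}{0}
\setcounter{lemma}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
\LARGE\textbf{Supplement}
\end{center}

\section{Definitions and standard results}\label{sec:standard}

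Write $\|\cdot\|_k$ for the $L^k$ norm of a random variable and $x\wedge0$ for $\min(x,0)$. Constants denoted $C$ depend at most on $\pb$.

Let $\cE_n=\{\pb n/2\le N_1\le n/2\}$. By Hoeffding's inequality, its complement has exponentially small probability, so $\cE_n$ almost surely holds for all large $n$. The event is determined by the treatments, and $|\est|\le\sum_i|Y_i|$. Therefore, for $k\in\{1,2\}$ with $\E(|Y|^k)<\infty$,
\begin{equation}\label{eq:bad}
n\E\{(1+|\est|^k)(1-\one_{\cE_n})\}\to0.
\end{equation}
On $\cE_n$, we have $|\est|\le2(\pb n)^{-1}\sum_i|Y_i|$. Thus $\est$ is uniformly integrable under Condition~\ref{cond:basic}, and almost sure convergence implies convergence in mean.

\paragraph{Empirical processes.}
Let $\zeta_n=n^{1/2}(\phi_n-\phi)$. The functions $(1-2w)\one[u\le r]$ with $r\le s$ form a VC class with envelope $\one[u\le s]$. By Theorems~2.5.2 and~2.14.1 of van der Vaart and Wellner (1996), $\zeta_n$ is asymptotically uniformly equicontinuous in probability, and
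\begin{equation}\label{eq:maximal}
\Bigl\|\sup_{r\le s}|\zeta_n(r)|\Bigr\|_2\le Cs^{1/2},\qquad
\Bigl\|\sup_{r\le1}|\zeta_n(r)|\Bigr\|_4\le C.
\end{equation}
By the Glivenko--Cantelli theorem, $\phi_n\to\phi$ uniformly almost surely.

\paragraph{Optimal transport.}
Consider a continuous nonnegative cost on a product of Polish spaces. Theorems~4.1, 5.10 and~5.20 of Villani (2009) give the following facts. Optimal couplings exist. The support of an optimal coupling of finite cost is cyclically monotone. If optimal couplings have bounded costs and weakly convergent marginals, then every subsequence has a further subsequence that converges weakly to an optimal coupling of the limiting marginals. By normalization, these facts apply to finite measures of positive mass.

\paragraph{Density points.}
Under Condition~\ref{cond:space}, $\vol$-almost every point $y$ of a Borel set $K$ satisfies $\vol\{B(y,r)\setminus K\}/\vol B(y,r)\to0$ as $r\to0$ (Heinonen, 2001, Theorem~1.8).

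\paragraph{Efron--Stein inequality.}
If $f$ is a square integrable function of independent variables, and $f_i$ is obtained by replacing the $i$th variable with an independent copy, then $\var(f)\le\frac12\sum_i\E\{(f-f_i)^2\}$ (Boucheron et al., 2013, Theorem~3.1).

\section{Proofs of Lemma~\ref{lem:sandwich} and Theorem~\ref{thm:slln}}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
Let $I$ be an interval of the form $[p,1]$ or $(p,1]$ with $\pr(\Pi\in I)=q$. Almost surely, $\Pi_i\in I$ if and only if $U_i\le q$.

The upper bound is trivial if no unmatched control has its score in $I$. Otherwise, let $j$ be such a control with the lowest score, and put $J=\{i:\Pi_i\ge\Pi_j\}$. This set contains exactly $nL_n(q)$ unmatched controls. Since there are no skips, every treated unit in $J$ is matched within $J$. Hence
\[
nL_n(q)\le\sum_{i\in J}(1-2W_i).
\]
Let $r$ be the value of $\pr(\Pi\ge t)$ at $t=\Pi_j$. This is a cut, and $r\le q$. Units in $J$ have $U_i\le r$. Units outside $J$ have $U_i\ge r$, and equality has probability zero because $U_i$ is uniform and independent of $\Pi_j$ for each fixed pair $i\ne j$. The sum is therefore $n\phi_n(r)$.

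For the lower bound, let $j$ be an unmatched control with the highest score outside $I$, and put $J=\{i:\Pi_i>\Pi_j\}$. If there is no such control, let $J$ be the whole sample. Again, $J$ contains exactly $nL_n(q)$ unmatched controls. Since there are no skips, no treated unit outside $J$ is matched into $J$. Hence
\[
nL_n(q)\ge\sum_{i\in J}(1-2W_i).
\]
Because $Q$ is nonincreasing, $J=\{i:U_i\le r\}$, where $r$ is the largest of $q$ and the ranks in $J$. Thus $L_n(q)\ge\phi_n(r)$ for some $r\ge q$, and $L_n(q)$ is also nonnegative.
\end{proof}

For a matching based on a score $S$ in a Polish space, let $\rho_n=n^{-1}\sum_{j\in\cM}\delta_{S_j}$.

\begin{lemma}\label{lem:transfer}
Suppose that $\rho_n$ almost surely converges weakly to a nonrandom measure $\rho$. Let $R$ be an integrable function of a unit's variables, and let $g(s)=\E(R\mid S=s,W=0)$. Then $n^{-1}\sum_{j\in\cM}R_j\to\int g\,d\rho$ almost surely and in mean.
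\end{lemma}

\begin{proof}
Since $\cM\subseteq\cC$, we have $\rho\le P_0$. Replacing $R$ with another variable $R'$ changes the integral by at most $\E\{(1-W)|R-R'|\}$. By the strong law of large numbers, the limit superior of the change in the average has the same bound. It is thus enough to consider bounded $R$.

Given the scores, the treatments and the seed, the variables $R_j-g(S_j)$ for $j\in\cM$ are independent, centered and bounded. Hoeffding's inequality and the Borel--Cantelli lemma show that their sum is $o(n)$ almost surely. This reduces the claim to $R=g(S)$. Bounded continuous functions are dense in $L^1(P_0)$, so the first paragraph reduces it further to bounded continuous $g$, for which it is the hypothesis. The averages are dominated by $n^{-1}\sum_i|R_i|$, so they are uniformly integrable and converge in mean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slln}]
Take $S=\Pi$, and define
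\begin{equation}\label{eq:rho}
\rho(B)=\pr(W=0,\,U\le q^*,\,\Pi\in B)+\pr(W=1,\,U>q^*,\,\Pi\in B).
\end{equation}
Let $I=[p,1]$ and $q=\pr(\Pi\in I)$. By \eqref{eq:contraction}, almost surely,
\[
\rho_n(I)=\frac1n\sum_{j\in\cC}\one[U_j\le q]-L_n(q)\to\pr(W=0,U\le q)-\phi(q)^+.
\]
The limit is $\pr(W=0,U\le q)$ if $q\le q^*$, and $\pr(W=1,U\le q)$ otherwise. In both cases it equals $\rho(I)$, because $\phi(q^*)=0$. Applying this to all rational $p\in[0,1]$ shows that $\rho_n\to\rho$ weakly almost surely.

Since $\E\{Y(0)\mid U,W\}=\mu(\Pi)$, Lemma~\ref{lem:transfer} gives
\[
\frac1n\sum_{j\in\cM}Y_j\to\int\mu\,d\rho=\E\{WY(0)\}-\E\{(2W-1)Y(0)\one_A\}.
\]
We also have $n^{-1}\sum_{i\in\cT}Y_i\to\E\{WY(1)\}$ and $N_1/n\to\pb$. Hence $\est\to\theta$ almost surely, and convergence in mean follows from uniform integrability.
\end{proof}

\section{Proof of Theorem~\ref{thm:law}}

\subsection{Overview}

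The imbalance between matched controls and treated units up to rank $q$ is
\[
F_n(q)=\frac1n\sum_{j\in\cM}\one[U_j\le q]-\frac1n\sum_{i\in\cT}\one[U_i\le q]=\phi_n(q)-L_n(q).
\]
The contribution of inexact matches to the estimator is the integral of $F_n$ with respect to $G$. Lemma~\ref{lem:local} approximates $F_n$ at each cut, and Lemma~\ref{lem:weighted} gives the bound needed to integrate the approximation. Both are proved after the main argument. The outcome noise of the matched controls is handled by a conditional central limit theorem, in the spirit of Abadie and Imbens (2012).

\subsection{Main argument}

Almost surely, $G(U_i)=\mu(\Pi_i)$ for all $i$, and no $U_i$ is an atom of $dG$. Put $\varepsilon_i=Y_i(0)-G(U_i)$. On $\cE_n$,
\begin{equation}\label{eq:decomp}
\frac{N_1}{n}(\est-\theta)=\frac1n\sum_{i=1}^nW_i\{Y_i-G(U_i)-\theta\}+D_n-\frac1n\sum_{j\in\cM}\varepsilon_j,
\end{equation}
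where
\[
D_n=\frac1n\sum_{i\in\cT}\{G(U_i)-G(U_{m(i)})\}=\int_{(0,1)}F_n\,dG.
\]
The function $G$ is constant on the open interval of ranks of each atom of $\Pi$. The measure $|dG|$ is therefore concentrated on $\cQ$.

\paragraph{Expansion.}
For a cut $q\in(0,1)$, define
\[
R_n(q)=n^{1/2}\{F_n(q)-\phi(q)\wedge0\}-\zeta_n(q)\one[q<q^*]-\{\zeta_n(q)\wedge0\}\one[q=q^*].
\]
By Lemma~\ref{lem:local}, $F_n(q)=\phi_n(q)\wedge0+o_p(n^{-1/2})$, and $\phi(q)$ has the sign of $q-q^*$. Hence $R_n(q)\to0$ in probability. On $\cE_n$, inequality \eqref{eq:contraction} gives $|R_n(q)|\le3\sup_r|\zeta_n(r)|$, which is bounded in $L^4$. It follows that $\|R_n(q)\one_{\cE_n}\|_2\to0$.

Lemma~\ref{lem:weighted}, inequality \eqref{eq:maximal} and $q^*<1$ bound these norms by a multiple of $\{q(1-q)\}^{1/2}$, uniformly in $n$ and $q$. By Minkowski's inequality, Condition~\ref{cond:variation} and dominated convergence,
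\begin{equation}\label{eq:remainder}
\Bigl\|\one_{\cE_n}\int R_n\,dG\Bigr\|_2\le\int\|R_n(q)\one_{\cE_n}\|_2\,|dG|(q)\to0.
\end{equation}

Let $T_n=n^{-1/2}\sum_i(2W_i-1)\one[U_i\le q^*]=-\zeta_n(q^*)$, and suppose first that $q^*>0$. The function $\phi\wedge0$ equals $\phi$ below $q^*$ and zero elsewhere, and $dG$ has mass $-\Delta$ at $q^*$. Integrating the definition of $R_n$ thus gives
\[
n^{1/2}D_n=n^{1/2}\int_{(0,q^*)}\phi_n\,dG+\Delta T_n^++\int R_n\,dG.
\]
The first integral is
\[
\int_{(0,q^*)}\phi_n\,dG=\frac1n\sum_{i=1}^n(2W_i-1)\{G(U_i)-G(q^*-)\}\one[U_i\le q^*].
\]
Now use $T_n^+=(T_n+|T_n|)/2$ and $c=G(q^*-)-\Delta/2$, and substitute in \eqref{eq:decomp}. On $\cE_n$,
\begin{equation}\label{eq:expansion}
\frac{N_1}{n}\,n^{1/2}(\est-\theta)=n^{-1/2}\sum_{i=1}^n\psi_i-n^{-1/2}\sum_{j\in\cM}\varepsilon_j+\frac\Delta2|T_n|+\int R_n\,dG,
\end{equation}
where
\[
\psi=W\{Y-G(U)-\theta\}+(2W-1)\{G(U)-c\}\one_A.
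\]
If $q^*=0$, then $n^{1/2}D_n=\int R_n\,dG$, and \eqref{eq:expansion} holds as well. The variable $\psi$ is square integrable, and it has mean zero by \eqref{eq:theta} and $\phi(q^*)=0$.

\paragraph{Limit distribution.}
Let $\mathcal{F}_n$ be generated by the seed and $(U_i,W_i,W_iY_i)_{i\le n}$. The set $\cM$, the variables $\psi_i$ and $T_n$ are $\mathcal{F}_n$-measurable. Given $\mathcal{F}_n$, the variables $\varepsilon_j$ for $j\in\cM$ are independent with mean zero and variances $\sigma^2(\Pi_j)$. By Lemma~\ref{lem:transfer} and \eqref{eq:rho}, almost surely and in mean,
\[
\frac1n\sum_{j\in\cM}\sigma^2(\Pi_j)\to v=\E\bigl[\sigma^2(\Pi)\{(1-W)\one_A+W(1-\one_A)\}\bigr].
\]
For each $\delta>0$, the expectation of the conditional Lindeberg sum is at most $\E(\varepsilon^2\one[|\varepsilon|>\delta n^{1/2}])$, which tends to zero. The conditional characteristic function of $n^{-1/2}\sum_{j\in\cM}\varepsilon_j$ therefore converges in probability to that of a centered normal variable with variance $v$.

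The ordinary central limit theorem applies to $(n^{-1/2}\sum_i\psi_i,T_n)$. Conditioning on $\mathcal{F}_n$ in the joint characteristic function shows that this pair and the noise term converge jointly to independent limits. Together with \eqref{eq:remainder} and \eqref{eq:expansion}, this gives the stated limit with
\[
\var(Z_1)=\E(\psi^2)+v,\qquad\var(Z_2)=q^*,\qquad\cov(Z_1,Z_2)=\E\{(2W-1)\psi\one_A\}.
\]
On $A$, we have $\psi=W(Y-c-\theta)-(1-W)\{\mu(\Pi)-c\}$. Outside $A$, we have $\psi=W\{Y-\mu(\Pi)-\theta\}$. Inserting these expressions yields the formulas in the theorem.

\paragraph{Moments.}
Each of the first three terms on the right of \eqref{eq:expansion} converges in distribution together with its second moment, so its square is uniformly integrable. By \eqref{eq:remainder}, \eqref{eq:bad} and the bound $n/N_1\le2/\pb$ on $\cE_n$, the sequence $n(\est-\theta)^2$ is uniformly integrable. Hence the first two moments converge.

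\paragraph{Normality.}
The limit is normal if $\Delta=0$. Suppose that $\Delta\ne0$, so that $q^*>0$. Write $Z_1=\alpha Z_2+Z_3$ with $Z_3$ independent of $Z_2$. By Cram\'er's theorem, a sum of independent variables is normal only if each term is normal. It is therefore enough to show that the nonconstant variable $H=\alpha Z_2+\Delta|Z_2|/2$ is not normal. If $|\alpha|\le|\Delta|/2$, then $H$ does not change sign. If $|\alpha|>|\Delta|/2$, then $H$ has median zero and a nonzero mean. Both are impossible for a nonconstant normal variable. \qed

\subsection{Proofs of Lemmas~\ref{lem:local} and~\ref{lem:weighted}}

Both lemmas concern matchings without skips when $0<\pb<1/2$.

\begin{lemma}\label{lem:local}
Let $q\in(0,1)$ be a cut. Then $\phi(q)$ has the sign of $q-q^*$, and $L_n(q)=\phi_n(q)^++o_p(n^{-1/2})$.
\end{lemma}

\begin{proof}
By convexity, $\phi$ is strictly increasing on $[q^*,1]$, and it is either strictly negative or identically zero on $(0,q^*)$. In the latter case, $Q=1/2$ on that interval. The interval then belongs to an atom of $\Pi$ and contains no cut. This proves the first claim.

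Fix $\delta\in(0,q/2)$, and let
\[
\omega_n=n^{-1/2}\sup_{|r-r'|\le\delta}|\zeta_n(r)-\zeta_n(r')|.
\]
I show that $|L_n(q)-\phi_n(q)^+|\le\omega_n$ with probability tending to one. The second claim then follows from equicontinuity by letting $\delta\to0$. Each statement below holds with probability tending to one, by uniform convergence of $\phi_n$.

Suppose that $q<q^*$. Convexity gives $\phi(r)\le r\phi(q)/q<0$ on $(0,q]$. Thus $\phi_n<0$ on $[\delta,q]$ and $\phi_n\le\omega_n$ on $[0,\delta]$. Lemma~\ref{lem:sandwich} gives $0\le L_n(q)\le\omega_n$, while $\phi_n(q)^+=0$.

Suppose that $q\ge q^*$. Since $\phi$ is strictly increasing on $[q,1]$, we have $\phi_n(r)\ge\phi_n(q)$ for $r\ge q+\delta$, and $\phi_n(r)\ge\phi_n(q)-\omega_n$ for $q\le r\le q+\delta$. Lemma~\ref{lem:sandwich} gives $L_n(q)\ge\phi_n(q)^+-\omega_n$.

For the reverse bound, $\phi\le\phi(q)$ on $[0,q]$, so $\phi_n\le\phi_n(q)+\omega_n$ on $[q-\delta,q]$. There are three possibilities for the rest of $[0,q]$. If $\phi(q)>0$, then $\phi\le(1-\delta/q)\phi(q)$ on $[0,q-\delta]$, so $\phi_n\le\phi_n(q)$ there. If $q=q^*$ and $\phi<0$ on $(0,q)$, then $\phi_n<0$ on $[\delta,q-\delta]$ and $\phi_n\le\omega_n$ on $[0,\delta]$. If $q=q^*$ and $\phi=0$ on $[0,q]$, then the only cuts in $[0,q]$ are $0$ and $q$. In each case, Lemma~\ref{lem:sandwich} gives $L_n(q)\le\phi_n(q)^++\omega_n$.
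\end{proof}

\begin{lemma}\label{lem:weighted}
For all $n$ and all cuts $q\in(0,1)$,
\[
\bigl\|n^{1/2}\{F_n(q)-\phi(q)\wedge0\}\one_{\cE_n}\bigr\|_2\le C\{q(1-q)\}^{1/2}.
\]
\end{lemma}

\begin{proof}
For $t\in(0,1]$, let $w(r)=\max(1,tr/q)$ and $B_n=\sup_r|\phi_n(r)-\phi(r)|/w(r)$. Splitting the range of $r$ at the points $2^kq/t$ and using \eqref{eq:maximal} gives
\[
\|n^{1/2}B_n\|_2\le C\sum_{k\ge0}2^{-k}(2^kq/t)^{1/2}\le C(q/t)^{1/2}.
\]
Consider the following two properties:
\begin{enumerate}
\item[(a)] $\phi(r)\le\phi(q)^+$ for all $r\le q$;
\item[(b)] if $\phi(q)>0$, then $\phi(r)\ge w(r)\phi(q)$ for all $r\ge q$.
\end{enumerate}
Together with Lemma~\ref{lem:sandwich}, they imply $|L_n(q)-\phi(q)^+|\le B_n$ on $\cE_n$. The upper bound follows from (a), since $w=1$ on $[0,q]$. The lower bound is trivial unless $\phi(q)>B_n$. In that case, (b) gives $\phi_n(r)\ge w(r)\{\phi(q)-B_n\}\ge\phi(q)-B_n$ for all $r\ge q$.

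By convexity, (a) and (b) hold with $t=1$. Since $F_n-\phi\wedge0=(\phi_n-\phi)-(L_n-\phi^+)$, the norm in the lemma is at most $Cq^{1/2}$.

Let $a=1-2\pb$ and $s=1-q$. It remains to bound the norm by $Cs^{1/2}$ when $s\le a$. Define $\tilde\phi$, $\tilde\phi_n$ and $\tilde L_n$ as before, but with the reversed ranks $1-U$. Definition~\ref{def:skip} is symmetric, and the proof of Lemma~\ref{lem:sandwich} uses only the order of the scores. That lemma and \eqref{eq:maximal} therefore hold for the reversed quantities.

The function $\tilde\phi(r)=a-\phi(1-r)$ is concave and satisfies $ar\le\tilde\phi(r)\le r$. In particular, $\tilde\phi(s)\le a=\tilde\phi(1)$. Concavity then gives $\tilde\phi\le\tilde\phi(s)$ on $[0,s]$ and $\tilde\phi\ge\tilde\phi(s)$ on $[s,1]$. We also have $\tilde\phi(r)\ge ar\ge(ar/s)\tilde\phi(s)$. Thus (a) and (b) hold for $\tilde\phi$ at the point $s$ with $t=a$, and
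\[
\|n^{1/2}\{\tilde L_n(s)-\tilde\phi(s)\}\one_{\cE_n}\|_2\le Cs^{1/2}.
\]
Finally, $\phi(q)=a-\tilde\phi(s)\ge0$, and $|\cM|=N_1$ implies $F_n(q)=\tilde L_n(s)-\tilde\phi_n(s)$ almost surely on $\cE_n$. The last display and \eqref{eq:maximal} give the required bound.
\end{proof}

\section{Proofs of Theorem~\ref{thm:general} and Proposition~\ref{prop:variance}}

\subsection{Proof of Theorem~\ref{thm:general}}

The goal is to find $\cS^*\in\mathcal{A}$ such that $\rho_n$ almost surely converges weakly to
\begin{equation}\label{eq:rhoS}
\rho=P_0|_{\cS^*}+P_1|_{\cS\setminus\cS^*}.
\end{equation}
Lemma~\ref{lem:transfer} then gives the limit of $\est$ as in the proof of Theorem~\ref{thm:slln}. The first three steps assume $\E[h\{2d(S,s_0)\}]<\infty$, and the last step removes this assumption. Note that
\begin{equation}\label{eq:costbound}
h\{d(x,y)\}\le h\{2d(x,s_0)\}+h\{2d(y,s_0)\}.
\end{equation}

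\paragraph{Uniqueness in the population.}
A \emph{plan} is a measure $\gamma$ on $\cS^2$ with first marginal $P_1$ and second marginal $\rho\le P_0$. Its cost is the integral of $h\circ d$, which is finite by \eqref{eq:costbound}. Its unmatched part is $\lambda=P_0-\rho$. As in Caffarelli and McCann (2010), add an isolated point $\dagger$ with mass $a=P_0(\cS)-P_1(\cS)>0$ that can be matched anywhere at no cost. The map $\gamma\mapsto\gamma+\delta_\dagger\otimes\lambda$ identifies plans with couplings of $P_1+a\delta_\dagger$ and $P_0$. In particular, optimal plans exist.

Let $\gamma$ be optimal, and let $K$ be the support of its unmatched part. Cyclical monotonicity, applied to the pairs $(x,y)$ and $(\dagger,z)$, gives
\[
d(x,y)\le d(x,z)\qquad\text{for all $(x,y)$ in the support of $\gamma$ and all $z\in K$}.
\]
For such a pair, $x\in K$ implies $y=x$. If $y\in K$ and $x\ne y$, then $y$ belongs to the null set of Lemma~\ref{lem:nearest} below, which has no mass under $\rho\le P_0$. Hence $\gamma$-almost every pair with a coordinate in $K$ is on the diagonal.

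It follows that $\rho|_K=P_1|_K$, so $\lambda=(P_0-P_1)|_K$. Since $\lambda$ is nonnegative,
\begin{equation}\label{eq:zeroone}
\lambda=(P_0-P_1)^+|_K.
\end{equation}
Thus the unmatched part of every optimal plan has a density with values in $\{0,1\}$ with respect to the fixed measure $(P_0-P_1)^+$. The average of two optimal plans is optimal, so their densities must agree almost everywhere. Therefore $\lambda$ and $\rho$ are unique.

Set $\cS^*=(\cS\setminus K)\cup\cS_+$. By \eqref{eq:zeroone}, $\lambda=(P_0-P_1)|_{\cS\setminus\cS^*}$, which is \eqref{eq:rhoS}. Since $\rho(\cS)=P_1(\cS)$, we also have $\cS^*\in\mathcal{A}$.

\paragraph{The minimization over sets.}
Let $B\in\mathcal{A}$. Outside $B$, we have $P_1\le P_0$. An optimal coupling of $P_1|_B$ and $P_0|_B$, completed with exact matches outside $B$, is therefore a plan with cost $\mathcal{W}(B)$. So $\mathcal{W}(B)$ is at least the optimal cost. The optimal plan above is diagonal outside $\cS^*\times\cS^*$, and on that set it couples $P_1|_{\cS^*}$ with $P_0|_{\cS^*}$. Hence $\mathcal{W}(\cS^*)$ equals the optimal cost. Any other minimizer $B$ also yields an optimal plan, so uniqueness shows that \eqref{eq:rhoS} holds with $B$ in place of $\cS^*$.

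\paragraph{Convergence of the sample.}
Give each sampled unit mass $1/n$, and assign the unmatched controls to $N_0-N_1$ copies of $\dagger$. Doubly stochastic matrices are convex combinations of permutation matrices, so an optimal matching defines an optimal coupling of the two resulting empirical measures. Almost surely, these measures converge weakly to $P_1+a\delta_\dagger$ and $P_0$, and the costs are bounded by \eqref{eq:costbound} and the strong law.

On that event, every subsequence of the couplings has a further subsequence converging to an optimal coupling, by Section~\ref{sec:standard}. The point $\dagger$ is isolated, so the restrictions to $\cS^2$ converge as well. Uniqueness gives $\rho_n\to\rho$. The event does not depend on which optimal matchings are chosen.

\paragraph{Removing the moment assumption.}
Let $B_k=B(s_0,k)$ and $e_k=\pr(S\notin B_k)$. Consider integers $k$ large enough that $0<P_1(B_k)<P_0(B_k)$, and delete the units outside $B_k$. The previous steps apply to the remaining units, with $P_w|_{B_k}$ in place of $P_w$. Almost surely, the measures $\rho_n^k$ of their matched controls converge weakly to a nonrandom measure $\rho^k$, for all such $k$ and all choices of optimal matchings. By Lemma~\ref{lem:delete} below, these matchings can be chosen so that
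\[
\limsup_n\|\rho_n-\rho_n^k\|_{\mathrm{TV}}\le2e_k,
\]
where $\|\cdot\|_{\mathrm{TV}}$ is the total variation norm.

This norm is weakly lower semicontinuous, so $\|\rho^k-\rho^l\|_{\mathrm{TV}}\le2e_k+2e_l$. Thus $\rho^k$ converges in total variation to some $\rho$, and $\rho_n\to\rho$ weakly almost surely. By \eqref{eq:zeroone}, each measure $P_0|_{B_k}-\rho^k$ has a density with values in $\{0,1\}$ with respect to $(P_0-P_1)^+$. This property is preserved under convergence in total variation. Hence $\lambda=P_0-\rho$ satisfies \eqref{eq:zeroone} for some Borel set $K$. As before, $\cS^*=(\cS\setminus K)\cup\cS_+$ belongs to $\mathcal{A}$ and satisfies \eqref{eq:rhoS}. \qed

\subsection{Proof of Proposition~\ref{prop:variance}}

The optimal set $\cM$ is almost surely unique. Indeed, if it is not, some control $j$ is used by one optimal matching and not by another. Fix all treatments and all scores except $S_j$. The least cost without $j$ is then a constant, and the least cost with $j$ has the form $\min_{i\in\cT}[h\{d(S_i,S_j)\}+c_i]$ for constants $c_i$. Equality places $S_j$ on one of finitely many spheres. Spheres of positive radius are null by Lemma~\ref{lem:nearest}, and every single point lies on such a sphere.

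It follows that $f=\E\{\est\mid(S_i,W_i)_{i\le n}\}$ is a sum of conditional means over $\cT$ minus a sum over $\cM$, divided by $N_1$, whenever $1\le N_1\le N_0$. Each conditional mean is at most $b$ in absolute value, and $|f|\le2b$.

Replace one unit with an independent copy, and suppose that $\pb n/2+1\le N_1\le n/2-1$. Apply Lemma~\ref{lem:delete} to compare the old and the new sample with their common $n-1$ units. The numerator of $f$ changes by at most $6b$, and $N_1$ changes by at most one. Hence $f$ changes by at most $16b/(\pb n)$. The restriction on $N_1$ fails with exponentially small probability, so the Efron--Stein inequality gives $n\var(f)\le128b^2/\pb^2+o(1)$.

The conditional variance of $\est$ is at most $2b^2/\max(N_1,1)$. Its expectation times $n$ is at most $4b^2/\pb+o(1)\le2b^2/\pb^2+o(1)$. Adding the two bounds proves the proposition. \qed

\subsection{Proofs of Lemmas~\ref{lem:nearest} and~\ref{lem:delete}}

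\begin{lemma}\label{lem:nearest}
Assume Condition~\ref{cond:space}, and let $K$ be closed. The points $y\in K$ that are nearest in $K$ to some $x\ne y$ are contained in a set of $\vol$-measure zero.
\end{lemma}

\begin{proof}
For such $x$ and $y$, the open ball $B\{x,d(x,y)\}$ does not meet $K$. Given $r<d(x,y)$, take $z$ on a geodesic from $y$ to $x$ with $d(y,z)=r$. Then $B(z,r)\subseteq B(y,2r)\setminus K$ and $B(y,2r)\subseteq B(z,4r)$. Hence
\[
\vol\{B(y,2r)\setminus K\}\ge C_0^{-2}\vol B(y,2r)
\]
for all small $r$, so $y$ is not a density point of $K$.
\end{proof}

The final lemma uses the standard alternating path argument for assignment problems.

\begin{lemma}\label{lem:delete}
Suppose that $l$ units are deleted from a sample, and that controls are at least as numerous as treated units both before and after. For every optimal matching of the full sample, there is an optimal matching of the reduced sample such that the symmetric difference of the two sets of matched controls has at most $2l$ elements.
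\end{lemma}

\begin{proof}
Let $m$ be the given matching, and let $m'$ be any optimal matching of the reduced sample. The pairs that belong to exactly one of them form disjoint alternating paths and cycles. Consider a component that contains no deleted unit. Each of its treated units is matched by both $m$ and $m'$, so any endpoint is a control that is used by only one of them. Exchanging the two sets of pairs in the component thus turns $m$ and $m'$ into valid matchings of their respective samples. Since both are optimal, the two sets of pairs have the same cost.

Change $m'$ to agree with $m$ on all such components. The result is optimal for the reduced sample, and it differs from $m$ on at most $l$ components. A control that is used by only one of the two matchings is an endpoint of one of these components, and there are at most $2l$ endpoints.
\end{proof}

\end{document}
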